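# The Price of Starting Values: Worst-Case Tails of Neural Network Change Point Estimators in Non-linear Autoregressions with Gaussian Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kirch and Schwaar derive the rate and the limit distribution of a neural network change point estimator, assuming that an independent stationary series takes over at the change. We determine what remains if the autoregression continues from its last values instead. We consider non-linear autoregressions of order $p$ with Gaussian errors. The class of models is defined by sufficiently generous bounds on the stationary tails (of order $x^{-\upsilon}$), on the mixing coefficients (of order $j^{-c}$) and, from below, on the size of the change. The estimation error still has a limit distribution. However, the worst-case probability that it exceeds $k$, which is polynomially small for independent series, now has the exact order $(\log_p k)^{-\upsilon/2}$, where $\log_p$ is the $p$-fold iterated logarithm. For $p\ge2$ we also find the constant. A single model attains this rate along a subsequence. Finally, a censored version of the estimator has tails of order $k^{-c}$ on the same class, and no estimator improves on this order.

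## 1. Introduction

When the dynamics of a time series change, the new dynamics act on the values that the old ones left behind. The observations after the change are therefore not stationary. In theoretical work this difficulty is often avoided by joining stationary series, see e.g. [Kirch and Reckrühm, 2022].

This is also the approach of [Kirch and Schwaar, 2025]. Building on [Kirch and Tadjuidje Kamgaing, 2012], they approximate an unknown autoregression function by a neural network and estimate the change point from the cumulated scores. Under moment and polynomial mixing conditions on two independent stationary series, they prove that the error is $O_P(1)$ and derive its limit distribution. In their Section 2.1 they describe starting values from the first series as a desirable extension, for which suitable coupling techniques are lacking in this generality.

Several related results are available. The linear recursion of order one is treated in [Chong, 2001], and random walk limits for parametric time series models are derived in [Ling, 2016]. [Ben Hariz et al., 2007] obtain bounded errors under non-stationary dependence, but with a constant marginal distribution on each side of the change. Closest to our model, [Mohr and Selk, 2020] prove consistency for a nonparametric autoregression that approaches its new stationary distribution fast enough. Closest to our question, [Mukherjee et al., 2021] compare estimators in threshold regression by the tails of their limit distributions. There, heavy-tailed errors lead to polynomial tails for least squares, and robust criteria do better.

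In this work we show how far the results of Kirch and Schwaar extend to true starting values when the errors are Gaussian. The qualitative statements carry over by a classical change of measure. The quantitative picture changes completely. Consider an interval around the estimator that has asymptotic coverage $1-\epsilon$ for every model in our class.

- For independent series, a length polynomial in $1/\epsilon$ suffices.
- With true starting values, the required length is a tower of $p$ exponentials, with a multiple of $\epsilon^{-2/\upsilon}$ at the top.
- After a simple censoring step, a length of order $\epsilon^{-1/c}$ suffices, and with true starting values this order is optimal.

We are not aware of earlier lower bounds on this effect of the starting values.

Section 2 introduces the two models and the assumptions. Section 3 states the results, first for the original estimator and then for the censored one. Section 4 concludes, and all proofs are given in the attachment.

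## 2. Modeling with neural networks

### 2.1 Model

**N.1** Let $p\ge1$ and $Y_t=(X_{t-1},\dots,X_{t-p})^T$, and let $|y|$ be the maximum norm. The errors $\varepsilon_t$ are standard normal and independent of the past. Their density is $\varphi$ and their distribution function is $\Phi$. We write $\log_p$ and $\exp_p$ for the $p$-fold iterates of $\log$ and $\exp$.

For measurable $g$, the recursion $X_t=g(Y_t)+\varepsilon_t$ makes $\{Y_t\}$ a Markov chain, with kernel $P_g$. Its $p$-step transition density is a product of normal densities, so it takes values in $(0,1]$. Hence there is at most one stationary distribution. If it exists, it has a density with values in $(0,1]$, which we denote by the same letter.

Consider a pair $G=(g_1,g_2)$ with stationary solutions $\{X^{(z)}_t\}$ and stationary distributions $\pi_z$ of $Y_t^{(z)}$, $z=1,2$. We place the change at time $0$ and compare two models.

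- **Independent model.** We set $(X_t,Y_t)=(X_t^{(1)},Y_t^{(1)})$ for $t\le0$ and $(X_t,Y_t)=(X_t^{(2)},Y_t^{(2)})$ for $t>0$, where the two series are independent. This is the model of [Kirch and Schwaar, 2025].
- **Recursive model.** We set $X_t=X_t^{(1)}$ for $t\le0$ and $X_t=g_2(Y_t)+\varepsilon_t$ for $t>0$.

The corresponding probabilities are $P^{\rm ind}$ and $P^{\rm rec}$. The $i$-th observation is $(X_{i-m},Y_{i-m})$, $i=1,\dots,n$. The change point $m=m(n)$ is unknown and satisfies $m/n\to\lambda\in(0,1)$.

Fix $\upsilon>3$, $c>\upsilon/(\upsilon-2)$ and $M,K,\delta>0$. For $z=1,2$ we assume:

**A.1** The stationary solution exists, and $P(|X^{(z)}_1|>x)\le Mx^{-\upsilon}$ for all $x>0$.

**A.2** Its strong mixing coefficients satisfy $\alpha_z(j)\le Kj^{-c}$ for all $j\ge1$.

### 2.2 The neural network approximation

Let $\psi(x)=1/(1+e^{-x})$ and
$$f(y,\theta)=\nu_0+\sum_{i=1}^h\nu_i\,\psi(\langle a_i,y\rangle+b_i),$$
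where $\theta=(\nu_0,\dots)$ collects all weights and ranges over a compact set $\Theta$. Gradients are taken with respect to $\theta$.

We suppose that $\Theta$ has an interior point $\theta^0$ with three properties:

- No other point of $\Theta$ gives the same function.
- The components of $\nabla f(\cdot,\theta^0)$ are linearly independent.
- $\langle a_i^0,\mathbf 1\rangle\ne0$ for all $i$, where $\mathbf 1=(1,\dots,1)^T$.

The first two are the usual identifiability conditions, see [Hwang and Ding, 1997], and the third holds generically.

Let $\hat\theta_n$ be a least squares estimator over $\Theta$ based on all observations, and put
$$q(t,\theta)=\nabla f(Y_t,\theta)\,(X_t-f(Y_t,\theta)).$$
A superscript $(z)$ indicates that a quantity is computed from the stationary series $z$.

**A.3** The function
$$\mathcal E(\theta)=\lambda\,\mathbb E\big(X_1^{(1)}-f(Y_1^{(1)},\theta)\big)^2+(1-\lambda)\,\mathbb E\big(X_1^{(2)}-f(Y_1^{(2)},\theta)\big)^2$$
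has a unique minimizer $\tilde\theta$ over $\Theta$. It is an interior point, and $\nabla^2\mathcal E(\tilde\theta)$ is positive definite.

**A.4** The vector $D=(1-\lambda)^{-1}\,\mathbb Eq^{(1)}(1,\tilde\theta)=-\lambda^{-1}\,\mathbb Eq^{(2)}(1,\tilde\theta)$ satisfies $\|D\|_A\ge\delta$.

Here $\|v\|_A^2=v^TAv$. The fixed matrix $A$ is either symmetric and positive definite (the full score statistic) or equal to $\operatorname{diag}(1,0,\dots,0)$ (the residual statistic).

**N.2** Let $\mathcal C$ be the class of all pairs that satisfy A.1–A.4.

Every pair in $\mathcal C$ meets the moment and mixing conditions of [Kirch and Schwaar, 2025], with $\upsilon$ and $c$ slightly decreased. The lower bounds below require that $\mathcal C$ is not too small. We therefore assume throughout that
$$M\ge M_0,\qquad K\ge K_0,\qquad\delta\le\delta_0.\tag{1}$$
The positive constants $M_0,K_0,\delta_0$ come from Lemma 5.5 and depend only on $p,h,\Theta,A,\lambda,\upsilon,c$.

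## 3. Change point procedures

### 3.1 The change point estimator

Fix $0\le\gamma\le1/2$ and $0\le\eta<\min(\lambda,1-\lambda)$, and let $w(u)=\mathbf 1_{\{\eta<u<1-\eta\}}(u(1-u))^{-\gamma}$. The estimator of [Kirch and Schwaar, 2025] is
$$\hat m=\operatorname*{arg\,max}_{1\le k<n}\,w(k/n)\,\|S(k)\|_A,\qquad S(k)=\sum_{i=1}^kq(i-m,\hat\theta_n).$$

**N.3** Define a two-sided walk by $W_0=0$ and $W_t-W_{t-1}=\xi_t$, $t\in\mathbb Z$, where
$$\xi_t=\frac{D^TA\,q(t,\tilde\theta)}{\|D\|_A^2}-\gamma(1-2\lambda).$$

**Proposition 3.1.** *Let $G\in\mathcal C$. In both models, $W$ has almost surely a unique maximizer $\hat s\in\mathbb Z$, and $P(\hat m-m=\hat s)\to1$.*

For the independent model, the resulting rate and limit distribution are due to [Kirch and Schwaar, 2025, Theorems 3.2 and 3.3]. In the recursive model the limit has the same form, but the right half of the walk starts from $Y_1\sim\pi_1$ instead of $Y_1\sim\pi_2$. We measure the effect by
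$$R^{\rm rec}(k)=\sup_{G\in\mathcal C}\,\lim_{n\to\infty}P^{\rm rec}_G(|\hat m-m|>k)=\sup_{G\in\mathcal C}P_G^{\rm rec}(|\hat s|>k),$$
and define $R^{\rm ind}(k)$ in the same way. The following theorem is our main result.

**Theorem 3.1.** *Consider the class $\mathcal C$ with Gaussian errors as in N.1, and assume (1).*

*a) There is a constant $C$ with $R^{\rm ind}(k)\le Ck^{-1/6}$ for all $k\ge1$.*

*b) For $p\ge2$,*
$$\lim_{k\to\infty}\,(\upsilon\log_pk)^{\upsilon/2}\,R^{\rm rec}(k)=M.$$
*For $p=1$, the lower and upper limits of this sequence are positive and finite.*

*c) For every $u>0$ there is a single pair $G\in\mathcal C$ that coincides on $(-u,u)^p$ with a pair of networks $f(\cdot,\theta_1),f(\cdot,\theta_2)$ and for which*
$$\limsup_{k\to\infty}\,(\upsilon\log_pk)^{\upsilon/2}\,P_G^{\rm rec}(\hat s>k)$$
*equals $M$ if $p\ge2$ and is positive if $p=1$.*

Let $k_\epsilon$ be the smallest $k$ with $R^{\rm rec}(k)\le\epsilon$. For $p\ge2$, part b) gives
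$$k_\epsilon=\exp_p\Big(\frac{1+o(1)}{\upsilon}\,(M/\epsilon)^{2/\upsilon}\Big)\qquad(\epsilon\to0).$$
The leading term does not depend on the mixing exponent, the number of neurons or the weight function. For the pair in c), Fatou's lemma shows that $\mathbb E|\hat m-m|^a\to\infty$ for every $a>0$, although $\hat m-m=O_P(1)$.

The tower arises as follows. In the second stationary series, an observation near $x$ can have probability about $e^{-x^2/2}$. On an event of probability $\tau$, A.1 allows $g_2$ to be of size about $\tau^{-1/\upsilon}$. An observation of ordinary size then follows with probability only about $\exp(-\tau^{-2/\upsilon}/2)$, and this step can be repeated as long as the first observation is among the regressors. The state "a value near $x$, then $p-1$ ordinary values" thus becomes so rare that $g_2$ can send it into a long-lived trap without violating A.2. The first series, however, can hand over exactly this state with probability about $Mx^{-\upsilon}$.

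### 3.2 A censored estimator

The loss in Theorem 3.1 can be avoided by counting every unusually large observation as evidence that the change has already happened. Put $\hat\lambda=\hat m/n$ and $\hat D=S(\hat m)/(n\hat\lambda(1-\hat\lambda))$. Let $\hat\xi_t$ be as in N.3, with $(\hat\theta_n,\hat D,\hat\lambda)$ in place of $(\tilde\theta,D,\lambda)$, and let $\hat\xi_t=0$ if $\|\hat D\|_A=0$. For a fixed level $B$ define
$$\hat\xi_t^*=\begin{cases}\hat\xi_t,&\max(|X_t|,|Y_t|)\le B,\\-1,&\text{otherwise,}\end{cases}\qquad m^*=\operatorname*{arg\,max}_{1\le k<n}\,\sum_{i=1}^k\hat\xi^*_{i-m}.$$

**Theorem 3.2.** *Under the assumptions of Theorem 3.1 the following holds.*

*a) There is a $B_0$, depending only on the class, such that for every $B\ge B_0$ there is a $C$ with*
$$\sup_{G\in\mathcal C}\,\limsup_{n\to\infty}P_G(|m^*-m|>k)\le Ck^{-c}\qquad(k\ge1)$$
*in both models.*

*b) There is a $C$ such that for every large $k$ some $G\in\mathcal C$ has the following property. Whenever $1\le m<n-2k-1$, every estimator $\check m$, even one that knows $G$, satisfies*
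$$\max_{m'\in\{m,\,m+2k+1\}}P^{\rm rec}_{G,m'}(|\check m-m'|>k)\ge k^{-c}/C.$$
*Here the index $m'$ denotes the true change point.*

## 4. Conclusion

For Gaussian errors, replacing the true starting values by stationary ones does not affect the rate of the neural network estimator. It does hide the difference between polynomial and iterated-logarithmic tails. Consequently, stationary moment and mixing bounds of the form A.1 and A.2 cannot yield polynomial deviation bounds for this estimator in the recursive model. One needs a condition on how the second regime forgets its starting value, or a different estimator.

These are worst-case statements about misspecification. The examples use discontinuous regression functions that are very large on rarely visited sets. A correctly specified network is bounded, and its recursion forgets the starting value geometrically fast. We have not optimized the exponent $1/6$ or determined the constant for $p=1$. Other error distributions, exogenous regressors and a data-driven choice of $B$ are left for future work.

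# Attachment

## 5. Proofs

Constants $C$ may change from line to line. They may depend on the class and on auxiliary quantities that have been fixed, but not on $k$ or on the pair under consideration. For probability measures, $\|\mu-\mu'\|=\sup_E|\mu(E)-\mu'(E)|$.

We use two standard facts on strong mixing [Bradley, 2007]. First, $|\operatorname{Cov}(U,V)|\le4\alpha\|U\|_\infty\|V\|_\infty$, where $\alpha$ is the coefficient between $\sigma(U)$ and $\sigma(V)$. Second, by the Markov property, $\alpha_z(j)$ equals the coefficient between $\sigma(Y^{(z)}_1)$ and $\sigma(Y^{(z)}_{j+p})$. In particular, it is continuous in the law of these two vectors with respect to total variation.

Put $\beta=\min(\lambda,1-\lambda)$. From A.4 and N.3,
$$\mathbb E\xi_t^{(1)}=(1-\gamma)(1-\lambda)+\gamma\lambda\ge\beta,\qquad\mathbb E\xi_t^{(2)}=-(1-\gamma)\lambda-\gamma(1-\lambda)\le-\beta.\tag{2}$$
The network is bounded and $\|\nabla f(y,\theta)\|\le C(1+|y|)$. Hence, uniformly over $\mathcal C$,
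$$|\xi_t|\le C(1+|Y_t|)(1+|X_t|),\qquad\mathbb E|\xi_t^{(z)}|^{3/2}\le C.\tag{3}$$
Finally, with $\rho=\pi_1/\pi_2$, every event $\Omega$ determined by $(X_t,Y_t)_{t\ge1}$ satisfies
$$P^{\rm rec}(\Omega)=\mathbb E^{\rm ind}[\rho(Y_1)\mathbf 1_\Omega].\tag{4}$$

### 5.1 Preliminary results

The first lemma is a deviation bound of a standard type. We include the short proof.

**Lemma 5.1.** *Let $\{Z_t\}$ be stationary with $\alpha(j)\le K'j^{-c}$. For $\epsilon>0$ put*
$$\Delta(k)=P\Big(\sup_{l\ge k}\Big|\frac1l\sum_{t=1}^lZ_t-\mathbb EZ_1\Big|>\epsilon\Big).$$

*a) If $\mathbb E|Z_1|^{3/2}\le\Lambda$, then $\Delta(k)\le Ck^{-1/6}$.*

*b) If $|Z_1|\le\Lambda$, then $\Delta(k)\le Ck^{-c}$.*

*The constant depends only on $K',c,\Lambda,\epsilon$.*

**Proof.** We first treat a single large $l$. For a), truncate at $l^{1/3}$. Since $c>1$, the average of the truncated variables has variance at most $Cl^{-1/3}$. The remainder has first absolute moment at most $\Lambda l^{-1/6}$. Markov's inequality gives the bound $Cl^{-1/6}$.

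For b), we may assume $\mathbb EZ_1=0$ and $|Z_1|\le1$. Let $r=\lceil c\rceil$. Split $\{1,\dots,l\}$ into $N=\lceil8r/\epsilon\rceil$ consecutive blocks of length $\lfloor l/N\rfloor$ or $\lceil l/N\rceil$. Call a block bad if its average exceeds $\epsilon/2$ in absolute value. By Chebyshev's inequality this has probability at most $C/l$.

If the overall average exceeds $\epsilon$ in absolute value, the bad blocks have total length at least $\epsilon l/2$. There are then at least $2r$ of them, and $r$ of these are pairwise non-adjacent. For any given $r$ non-adjacent blocks, the probability that all are bad is at most
$$(C/l)^r+r\,\alpha(\lfloor l/N\rfloor)\le Cl^{-c}.$$
The number of choices does not depend on $l$.

For the supremum we argue as in [Etemadi, 1981]. Treating positive and negative parts separately, we may assume $Z_t\ge0$. The partial sums are then monotone. For large $k$ it therefore suffices to control deviations of size $\epsilon/2$ at the points $l_i=\lceil(1+\epsilon')^ik\rceil$, $i\ge0$, where $\epsilon'>0$ depends only on $\epsilon$ and $\Lambda$. Summing over $i$ completes the proof. ∎

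The next lemma limits how small a stationary density can be.

**Lemma 5.2.** *Fix $r\in(3,\upsilon)$. Let $\Xi(x)=\exp(x^2)$ if $p=1$ and $\Xi(x)=\exp_p(x^2/r)$ if $p\ge2$. Put*
$$Q_x=\{y:\ |y_p|\le x,\ |y_i|\le x^2\text{ for }i<p\}.$$
*There is an $x_0$ such that for all $x\ge x_0$ and every $g$ satisfying A.1, with stationary density $\pi$,*
$$\operatorname{Leb}\{y\in Q_x:\ \pi(y)<1/\Xi(x)\}\le e^{-x/2}.$$

**Proof.** Fix $r'\in(r,\upsilon)$. In the stationary series, $g(Y_t)$ is a conditional expectation of $X_t$, so $\mathbb E|g(Y_t)|^{r'}\le C$. Let $u_j$ be the density of $(X_1,\dots,X_j)$, so that $\pi(y)=u_p(y_p,\dots,y_1)$. We consider points with $|x_1|\le x$ and $|x_j|\le x^2$ for $j\ge2$.

Since $u_1(x_1)=\mathbb E\varphi(x_1-g(Y_1))$, Jensen's inequality gives
$$-\log u_1\le\tfrac12\mathbb E(x_1-g(Y_1))^2+1\le\tfrac12x^2+Cx=:\ell_1.$$
This settles the case $p=1$.

For $1\le j<p$ let
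$$v_j(x_1,\dots,x_j)=\mathbb E\big(|g(Y_{j+1})|^{r'}\,\big|\,X_1=x_1,\dots,X_j=x_j\big).$$
The same argument, applied to the conditional density $u_{j+1}/u_j$, gives almost everywhere
$$-\log u_{j+1}\le-\log u_j+x_{j+1}^2+v_j^{2/r'}+1.$$
Because $\int u_jv_j\le C$, the set $\{u_jv_j>e^x\}\subset\mathbb R^j$ has measure at most $Ce^{-x}$. Discard all points whose first $j$ coordinates lie in this set for some $j<p$. This removes measure at most $Cx^{2p}e^{-x}\le e^{-x/2}$.

At almost every remaining point, induction yields $-\log u_j\le\ell_j$, where
$$\ell_{j+1}=\ell_j+x^4+1+\exp\big(2(x+\ell_j)/r'\big).$$
For large $x$ we have $\ell_2=\exp((1+o(1))x^2/r')\le\exp(x^2/r)$. For $j\ge2$ we have $\ell_{j+1}\le e^{\ell_j}$, because $2/r'<1$ and $\ell_j\ge x^4$. Hence $\ell_p\le\exp_{p-1}(x^2/r)$. ∎

If $g$ is bounded, then $P_g^p$ satisfies Doeblin's condition. The chain then has a stationary distribution and is uniformly ergodic [Meyn and Tweedie, 2009, Chapter 16]. We need a mixing bound that does not involve $\sup|g|$.

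**Lemma 5.3.** *Let $g$ be bounded, let $\bar g>0$ and $\ell\ge1$, and let $F\ne\emptyset$ and $T$ be disjoint Borel sets such that:*

1. *$|g|\le\bar g$ on $F$, and $(x,y_1,\dots,y_{p-1})\in F$ whenever $y\in F$ and $|x|\le1$.*
2. *$P_g(y,F)\ge1/2$ for $y\notin F\cup T$.*
3. *$P_g(y,F)\ge1/(2\ell)$ and $P_g(y,\mathbb R^p\setminus T)\le1/\ell$ for $y\in T$.*

*Then the stationary series satisfies*
$$j^c\alpha(j)\le C_0\big(j^{-1}+\ell^c\pi(T)\big)\qquad(j\ge1),$$
*where $C_0$ depends only on $\bar g,p,c$.*

**Proof.** Write $P=P_g$. Let $P_*$ agree with $P$ outside $T$ and send all of $T$ to a fixed point of $F$. From any state, $P_*$ reaches $F$ in one step with probability at least $a=\min(1/2,2\varphi(\bar g+1))$, and $P$ does so with probability at least $a/\ell$. From $F$, both $p$-step kernels dominate $\varphi(\bar g+1)^p$ times Lebesgue measure on $[-1,1]^p$.

Let $d(j)=\sup_{y,y'}\|P^j(y,\cdot)-P^j(y',\cdot)\|$, and define $d_*(j)$ from $P_*$ in the same way. Doeblin's argument gives
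$$d(j)\le Ce^{-j/(C\ell)},\qquad d_*(j)\le Ce^{-j/C}.$$

In the stationary chain, entering $T$ at a given step is as likely as leaving it, and so has probability at most $\pi(T)/\ell$. The chain therefore visits $T$ within $j$ steps with probability at most $\pi(T)(1+j/\ell)$. Until such a visit it can be coupled with the $P_*$-chain. Hence
$$\bar d(j):=\iint\|P^j(y,\cdot)-P^j(y',\cdot)\|\,\pi(dy)\,\pi(dy')\le d_*(j)+2\pi(T)(1+j/\ell).$$
Since $P^j$ contracts total variation by the factor $d(j)$,
$$\alpha(2j)\le\bar d(2j)\le\bar d(j)\,d(j)\le Ce^{-j/C}+C\pi(T)(1+j/\ell)\,e^{-j/(C\ell)}.$$
Multiply by $j^c$ and use the monotonicity of $\alpha$. ∎

We write $G^k\to G$ if all finite-dimensional distributions of both stationary series converge in total variation. This convergence is given by a pseudometric.

If $\langle a_i,\mathbf 1\rangle\ne0$ for all $i$, the limit $\mathbf e(\theta)=\lim_{L\to\infty}\nabla f(L\mathbf 1,\theta)$ exists. Its entry for $\nu_0$ is $1$, its entry for $\nu_i$ is $\mathbf 1_{\{\langle a_i,\mathbf 1\rangle>0\}}$, and all other entries vanish. In particular, $\mathbf e$ is locally constant and $\mathbf e^TA\mathbf e>0$.

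**N.4** A *reference pair* is a pair of bounded functions in $\mathcal C$ such that $\langle a_i,\mathbf 1\rangle\ne0$ at $\tilde\theta$ for all $i$ and, for $z=1,2$,
$$\sup_{x>0}x^\upsilon P(|X_1^{(z)}|>x)<M,\qquad\sup_jj^c\alpha_z(j)<K,\qquad\|D\|_A>\delta,\qquad D^TA\,\mathbf e(\tilde\theta)>0.$$

**Lemma 5.4.**

*a) Let $G^k\to G$, where all pairs satisfy A.1 and $G$ satisfies A.3. Then $G^k$ satisfies A.3 for large $k$, and $(\tilde\theta^k,D^k)\to(\tilde\theta,D)$.*

*b) Let $g^0$ and $g^k$ be bounded functions with stationary distributions $\pi^0$ and $\pi^k$. If $\int\min(1,|g^k-g^0|)\,d\pi^k\to0$, then the stationary finite-dimensional distributions converge in total variation.*

*c) Let $G^0$ be a reference pair with $|g_z^0|\le\bar g$. Let $g_z^k$ be bounded and equal to $g_z^0$ outside a set $N_z^k$. Suppose that, for $z=1,2$ and under the stationary law of $g_z^k$,*
$$\pi_z^k(N_z^k)\to0,\qquad\limsup_k\,\mathbb E\big[|X_1|^\upsilon\,\mathbf 1_{\{Y_1\in N_z^k\}}\big]<M.$$
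*Suppose also that Lemma 5.3 applies to $g_z^k$ with this $\bar g$ and with $\ell^c\pi_z^k(T)\le K/(2C_0)$. Then $G^k\to G^0$, and $G^k$ is a reference pair for large $k$.*

**Proof.** a) The function $(X_1-f(Y_1,\theta))^2$ and its first two derivatives are bounded by $C(1+|X_1|+|Y_1|)^3$. By A.1 and $\upsilon>3$, this bound is uniformly integrable. So $\mathcal E^k$ and its first two derivatives converge uniformly on $\Theta$. For large $k$, all minimizers of $\mathcal E^k$ lie in an arbitrarily small ball around $\tilde\theta$ on which $\nabla^2\mathcal E^k$ is positive definite. This gives A.3 and $\tilde\theta^k\to\tilde\theta$. The same uniform integrability gives $D^k\to D$.

b) Denote the integral by $\epsilon_k$. We have $\|P_{g^k}(y,\cdot)-P_{g^0}(y,\cdot)\|\le\min(1,|g^k(y)-g^0(y)|)$. If both chains start from $\pi^k$, the laws of their first $j$ steps therefore differ by at most $j\epsilon_k$. In particular,
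$$\|\pi^k-\pi^0\|\le j\epsilon_k+\sup_y\|P^j_{g^0}(y,\cdot)-\pi^0\|.$$
Letting $k\to\infty$ and then $j\to\infty$ gives $\pi^k\to\pi^0$. Together with the bound on the first $j$ steps, this proves the claim.

c) Part b) gives $G^k\to G^0$. Moreover,
$$x^\upsilon P(|X_1|>x)\le x^\upsilon P(|\varepsilon_1|>x-\bar g)+\mathbb E\big[|X_1|^\upsilon\mathbf 1_{\{Y_1\in N_z^k\}}\big],\qquad j^c\alpha(j)\le C_0/j+K/2.$$
Thus the first two strict inequalities in N.4 hold for the suprema over $x\ge x_1$ and $j\ge j_1$, with $x_1,j_1$ fixed and $k$ large. For $x<x_1$ and $j<j_1$ they follow from convergence in total variation. The remaining conditions follow from a). ∎

**Lemma 5.5.** *There are $M_0,K_0,\delta_0>0$ and a pair of networks that is a reference pair whenever (1) holds.*

**Proof.** Let $g_1=f(\cdot,\theta^0)$, $\mathbf e=\mathbf e(\theta^0)$ and
$$\Gamma=\int\nabla f(y,\theta^0)\nabla f(y,\theta^0)^T\,\pi_1(dy).$$
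By the assumptions on $\theta^0$, the matrix $\Gamma$ is positive definite, and the pair $(g_1,g_1)$ satisfies A.3 with minimizer $\theta^0$.

Put $\theta_1=\theta^0$, $\theta_2=\theta^0-t\Gamma^{-1}\mathbf e$ and $g_2=f(\cdot,\theta_2)$, and let $t\downarrow0$. These functions are uniformly bounded, so A.1 holds with a common constant. By Lemma 5.4 b) and a), A.3 holds for small $t$, and $\tilde\theta\to\theta^0$. The mean value theorem gives
$$\mathbb Eq^{(z)}(1,\tilde\theta)=(\Gamma+o(1))(\theta_z-\tilde\theta).$$
The equation $\nabla\mathcal E(\tilde\theta)=0$ now yields $\theta^0-\tilde\theta=(1-\lambda)t\Gamma^{-1}\mathbf e+o(t)$, and so $D=t\mathbf e+o(t)$.

Fix $t$ so small that $\mathbf e(\tilde\theta)=\mathbf e$ and $D^TA\mathbf e>0$. Then $\|D\|_A>0$. Both stationary series have Gaussian tail bounds and mix geometrically, so suitable constants exist. ∎

### 5.2 Proofs of Section 3.1: The change point estimator

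**Proof of Proposition 3.1.** By (4), almost sure statements about the second stationary series also hold after the change in the recursive model. This is the classical way of transferring ergodic theorems to other initial distributions, compare [Meyn and Tweedie, 2009, Chapter 17]. In both models we may therefore apply the ergodic theorem forwards and backwards from time $0$.

*The maximizer.* By (2), $\limsup_{|s|\to\infty}W_s/|s|\le-\beta$, so a maximizer exists. The function $y\mapsto D^TA\nabla f(y,\tilde\theta)$ is real analytic. It does not vanish identically, by A.4, and so it is non-zero almost everywhere. Given $Y_s$ and the past, $\xi_s$ is thus non-degenerate normal. Hence the values $W_s$ are almost surely distinct.

*Consistency.* Let $V_t=(1+|X_t|+|Y_t|)^3$, which is integrable in both stationary series. The squared residual and $q(t,\cdot)$ are bounded by $CV_t$ and are Lipschitz in $\theta$ with constant $CV_t$. The ergodic theorem and A.3 give $\hat\theta_n\to\tilde\theta$ almost surely. In particular, $S(n)=0$ for large $n$.

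Define $\Sigma_0=0$ and $\Sigma_s-\Sigma_{s-1}=q(s,\tilde\theta)$. Almost surely, as $n\to\infty$,
$$S(m+s)-S(m)=\Sigma_s+o(1)\,|s|\qquad\text{uniformly in }-m\le s\le n-m.\tag{5}$$
Also, $\Sigma_s/s$ tends to $(1-\lambda)D$ as $s\to-\infty$ and to $-\lambda D$ as $s\to\infty$. Hence
$$\max_{k\le n}\Big\|\frac{S(k)}n-\min\Big\{(1-\lambda)\frac kn,\ \lambda\Big(1-\frac kn\Big)\Big\}D\Big\|\to0.\tag{6}$$

By the maximal ergodic inequality and stationarity, $\max_{k\le m}\|S(k)\|/k=O_P(1)$. Using $S(n)=0$, we likewise get $\max_{m\le k<n}\|S(k)\|/(n-k)=O_P(1)$. In the recursive model, the bound on the averages of $V_t$ needed here follows from (4), as $\rho(Y_1)$ is integrable and does not depend on $n$.

So for $\min(k,n-k)\le\epsilon n$, the criterion divided by $n$ is at most $\epsilon^{1-\gamma}O_P(1)$. The function $w(u)\min\{(1-\lambda)u,\lambda(1-u)\}$ has a unique, well-separated maximum at $\lambda$. With (6), this proves $\hat m/n\to\lambda$ in probability.

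*Localization.* Choose $\epsilon_n\to0$ with $n\epsilon_n\to\infty$ and $P(|\hat m-m|\le n\epsilon_n)\to1$. The map $(u,v)\mapsto w(u)\|v\|_A$ is continuously differentiable near $(\lambda,\lambda(1-\lambda)D)$. Its gradient at that point is
$$w(\lambda)\|D\|_A\,\big(-\gamma(1-2\lambda),\ AD/\|D\|_A^2\big).$$
By (5) and (6), almost surely and uniformly in $|s|\le n\epsilon_n$,
$$w\big(\tfrac{m+s}n\big)\|S(m+s)\|_A-w\big(\tfrac mn\big)\|S(m)\|_A=w(\lambda)\|D\|_A\,\big(W_s+o(1)|s|\big).$$
By the first step, there is a random $a>0$ with $W_{\hat s}-W_s\ge a(|s|+|\hat s|)$ for all $s\ne\hat s$. For large $n$, the maximum over $|s|\le n\epsilon_n$ is therefore attained only at $\hat s$. ∎

**Proof of Theorem 3.1 a) and of the upper bound in b).** Mixing coefficients are invariant under time reversal. So Lemma 5.1 a), (2) and (3) give, in both models,
$$P(W_s\ge0\text{ for some }s\le-k)\le Ck^{-1/6}.\tag{7}$$
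In the independent model the same holds for $s\ge k$. This proves a).

For b), let $k'=\lfloor k/2\rfloor$ and
$$\Omega_k=\{W_l\ge W_{k'}\text{ for some }l>k\}.$$
This event contains $\{\hat s>k\}$ and depends only on the $X_t$ with $t>k'-p$. Lemma 5.1 a) gives $P^{\rm ind}(\Omega_k)\le Ck^{-1/6}$.

Put $U=\rho(Y_1)\mathbf 1_{\{\rho(Y_1)\le\sqrt k\}}$, so that $0\le U\le\sqrt k$ and $\mathbb E^{\rm ind}U\le1$. By (4) and the covariance inequality, for large $k$,
$$\begin{aligned}P^{\rm rec}(\Omega_k)&\le\pi_1(\rho>\sqrt k)+\mathbb E^{\rm ind}[U\mathbf 1_{\Omega_k}]\\&\le\pi_1(\rho>\sqrt k)+Ck^{-1/6}+4\sqrt k\,\alpha_2(k'-p).\end{aligned}$$
The last term is at most $Ck^{-1/2}$.

Define $x$ by $\Xi(x)=\sqrt k$, with $\Xi$ from Lemma 5.2. The density $\pi_1$ is at most $1$, so $\rho>\sqrt k$ implies $\pi_2<1/\Xi(x)$. Lemma 5.2 and A.1 yield
$$\pi_1(\rho>\sqrt k)\le\pi_1(\mathbb R^p\setminus Q_x)+e^{-x/2}\le Mx^{-\upsilon}+pMx^{-2\upsilon}+e^{-x/2}.$$
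Together with (7), this shows $R^{\rm rec}(k)\le(M+o(1))x^{-\upsilon}$. For $p=1$ we have $x^2=\frac12\log k$. For $p\ge2$ we have $x^2\sim r\log_pk$, and we let $r\uparrow\upsilon$. ∎

For the lower bound put
$$\Psi(k)=M(\kappa\log_pk)^{-\upsilon/2},\qquad\kappa=\begin{cases}4c+6,&p=1,\\\upsilon,&p\ge2.\end{cases}$$
In view of Lemma 5.5, the next proposition completes the proof of Theorem 3.1 b).

**Proposition 5.1.** *Let $G^0$ be a reference pair, $u\ge2$ and $\epsilon\in(0,1)$. For all large $k$ there are reference pairs $G^k$, equal to $G^0$ on $(-u,u)^p$, such that $G^k\to G^0$ and*
$$P^{\rm rec}_{G^k}(\hat s>k)>(1-\epsilon)\Psi(k).$$

**Proof.** Let $|g_z^0|\le\bar g$. Fix $M'\in(0,M)$ and $\kappa'>\kappa$, and put
$$x=\sqrt{\kappa'\log_pk},\qquad L=\log k,\qquad\zeta=-\Phi^{-1}(k^{-2}).$$
Both $x$ and $\zeta$ are $O(\sqrt L)$. We take $k$ large throughout and omit the index $k$.

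*Step 1: The first regime.* Let $\mu^0$ be the marginal density of $X_1^{(1)}$ under $G^0$, which is continuous and positive. Put
$$\omega=M'x^{-\upsilon}/\mu^0(u),\qquad I=[u,u+\omega],\qquad N_1=\{y:y_1\in I\}.$$
Define $g_1=x+\sqrt x$ on $N_1$ and $g_1=g_1^0$ elsewhere.

We have $\pi_1(N_1)\le\omega\to0$. By Lemma 5.4 b), the marginal density $\int\varphi(\cdot-g_1(y))\,\pi_1(dy)$ converges uniformly to $\mu^0$. Consequently,
$$\pi_1(N_1)\sim M'x^{-\upsilon},\qquad\mathbb E\big[|X_1^{(1)}|^\upsilon\mathbf 1_{\{Y_1^{(1)}\in N_1\}}\big]\to M'.$$
Lemma 5.3 applies with $F=\mathbb R^p\setminus N_1$ and $T=\emptyset$. So $g_1$ meets the conditions of Lemma 5.4 c).

Define the disjoint sets
$$U_j=\{y:\ x\le y_j\le2x,\ |y_i|\le x/2\text{ for all }i<j\},\qquad j=1,\dots,p.$$
From $N_1$, the next observation lies in $[x,2x]$ with probability tending to one. The following $p-1$ observations then lie in $[-x/2,x/2]\setminus I$ with probability at least $(P(|\varepsilon_1|\le x/2-\bar g)-\omega)^{p-1}$, which also tends to one. By stationarity,
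$$\pi_1(U_p)\ge(M'-o(1))\,x^{-\upsilon}.\tag{8}$$

*Step 2: The second regime.* Let $\tau_1=\exp(-(x-\bar g)^2/2)$. If $p\ge2$, fix $r\in(\upsilon,\kappa')$ and put
$$H_j=\tau_j^{-1/r},\qquad\tau_{j+1}=\exp(-H_j^2/4),\qquad1\le j<p.$$
All $\tau_j$ tend to zero, all $H_j$ exceed $4x$, and $L-\zeta>4x$. We claim that
$$\tau_p\le k^{-2c-3}.\tag{9}$$
For $p=1$ this follows from $\kappa'>4c+6$. For $p\ge2$ we have $\log_2(1/\tau_2)=(x-\bar g)^2/r-\log4$ and, for $2\le j<p$,
$$\log_{j+1}(1/\tau_{j+1})=\log_{j-1}\Big(\frac2r\log(1/\tau_j)-\log4\Big)=\log_j(1/\tau_j)+O(1).$$
Hence $\log_p(1/\tau_p)\sim(\kappa'/r)\log_pk$, whereas $\log_p(k^{2c+3})\sim\log_pk$. As $\kappa'>r$, (9) follows.

Let $T_0=\{y:y_1\ge L-\zeta\}$, which is disjoint from all $U_j$. Put $T=U_p\cup T_0$ and $N_2=T\cup U_1\cup\dots\cup U_{p-1}$, and define
$$g_2(y)=\begin{cases}-H_j,&y\in U_j,\ j<p,\\L,&y\in T,\\g_2^0(y),&y\notin N_2.\end{cases}$$

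*Step 3: The pair belongs to the class.* Every value of $g_2$ has distance at least $x-\bar g$ from $[x,2x]$. Therefore $\pi_2(U_1)\le\tau_1$.

For $j<p$, the event $Y_{t+1}\in U_{j+1}$ requires $Y_t\in U_j$ and $|X_t|\le x/2$. It thus requires $\varepsilon_t\ge H_j-x/2\ge7H_j/8$. Therefore $\pi_2(U_{j+1})\le\tau_{j+1}$.

Stationarity gives
$$\pi_2(T_0)\le(1-k^{-2})\,\pi_2(T_0)+\tau_p+\Phi(-(L-\zeta-\bar g)).$$
The last term decays faster than every power of $k$. With (9) we obtain $\pi_2(T)\le3k^{-2c-1}$. In particular, $\pi_2(N_2)\to0$ and
$$\mathbb E\big[|X_1^{(2)}|^\upsilon\mathbf 1_{\{Y_1^{(2)}\in N_2\}}\big]\le C\sum_{j<p}\tau_j^{1-\upsilon/r}+Ck^{-2c-1}L^\upsilon\to0.$$

We check the conditions of Lemma 5.3 with $F=\mathbb R^p\setminus N_2$ and $\ell=k^2$.

1. A new observation in $[-1,1]$ cannot lead to $T_0$ or $U_1$, and it leads to $U_{j+1}$ only from $U_j$.
2. From $U_j$ with $j<p$, the new observation is below $-x/2$ with probability at least $1/2$. The new state is then in $F$.
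3. From $T$, the new state is in $T_0$ with probability $1-k^{-2}$. It is in $F$ if the new observation lies in $(2x,L-\zeta)$. This has probability $k^{-2}-\Phi(2x-L)\ge k^{-2}/2$.

Moreover, $\ell^c\pi_2(T)\le3/k$. By Lemma 5.4, $G^k=(g_1,g_2)$ is a reference pair, $G^k\to G^0$, and $(\tilde\theta,D)$ converges to its value under $G^0$. The sets $N_1$ and $N_2$ do not meet $(-u,u)^p$.

*Step 4: The estimation error.* In the recursive model, consider the event
$$\Omega=\{Y_1\in U_p\}\cap\{|\varepsilon_t|\le\zeta\text{ for }1\le t\le k+1\}.$$
Since $Y_1\sim\pi_1$, it has probability at least $\pi_1(U_p)(1-2(k+1)k^{-2})$. On $\Omega$ we have $X_t=L+\varepsilon_t$ for $1\le t\le k+1$.

For $1\le t\le p$, (3) gives $|\xi_t|\le CL^2$. For $p<t\le k+1$ we have $|Y_t-L\mathbf 1|\le\zeta=o(L)$. Because $\psi'$ decays exponentially, $\nabla f(Y_t,\tilde\theta)\to\mathbf e$ uniformly in these $t$, and
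$$\xi_t=\Big(\frac{D^TA\mathbf e}{\|D\|_A^2}+o(1)\Big)L.$$
Here $D$ and $\mathbf e$ may be taken from $G^0$, so the fraction is a positive constant by N.4. It follows that $W_{k+1}>\max(k,W_0,\dots,W_k)$ on $\Omega$.

For the left half of the walk, (3) and (7) give
$$P\Big(\sup_{s\le0}W_s\ge k\Big)\le P\Big(\sum_{-\sqrt k<t\le0}|\xi_t|\ge k\Big)+P\big(W_s\ge0\text{ for some }s\le-\sqrt k\big)\le Ck^{-1/12}.$$
On $\Omega$ and outside this event, $\hat s>k$. By (8),
$$P^{\rm rec}_{G^k}(\hat s>k)\ge(M'-o(1))\,(\kappa'\log_pk)^{-\upsilon/2}.$$
It remains to choose $M'$ close to $M$ and $\kappa'$ close to $\kappa$. ∎

**Proof of Theorem 3.1 c).** We first show that $G\mapsto P_G^{\rm rec}(\hat s>k)$ is continuous on $\mathcal C$ for each $k$. Let $G^i\to G$ in $\mathcal C$.

In the recursive model, the density of a finite window around $0$ is the product of one stationary density from each regime, divided by $\pi_2(Y_1)$. Every subsequence has a further subsequence along which all three factors converge almost everywhere. By Scheffé's lemma, the law of the window converges in total variation.

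The maximizer of $W_s$ over $|s|\le J$ is a function of such a window and of $(\tilde\theta,D)$. Almost surely under $G$ there are no ties, so this function is locally constant in $(\tilde\theta,D)$. By Lemma 5.4 a), its distribution converges. It differs from $\hat s$ with probability at most $R^{\rm rec}(J)$, which tends to zero as $J\to\infty$. This proves continuity.

Now let $G^0$ be the pair of networks from Lemma 5.5, and assume without loss of generality that $u\ge2$. We choose inductively reference pairs $G^i$, integers $k_i\uparrow\infty$ and nested closed balls $\mathcal B_i$ centered at $G^i$, with radii in $(0,2^{-i}]$, such that:

- $G^i=G^{i-1}$ on $(-u-i,u+i)^p$.
- Every pair in $\mathcal B_i$ that satisfies A.1 and A.2 belongs to $\mathcal C$ and has $P^{\rm rec}(\hat s>k_i)>(1-2^{-i})\Psi(k_i)$.

Proposition 5.1, applied to $G^{i-1}$, provides $k_i$ and a pair $G^i$ in the interior of the previous ball. Lemma 5.4 a) and the continuity just proved provide the radius.

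The functions $g_z^i$ are eventually constant in $i$ on every bounded set. Call their limits $g_z$ and put $G=(g_1,g_2)$. The distributions $\pi_z^i$ form a Cauchy sequence in total variation. Their limit $\pi_z$ satisfies
$$\|\pi_zP_{g_z}-\pi_z\|\le\pi_z(g_z\ne g_z^i)+2\|\pi_z-\pi_z^i\|\to0,$$
so it is stationary for $g_z$. The laws of $j$ steps of the two stationary chains differ by at most $\|\pi_z-\pi_z^i\|+j\pi_z(g_z\ne g_z^i)$. Hence $G^i\to G$.

Conditions A.1 and A.2 pass to the limit, and $G$ lies in every $\mathcal B_i$. Thus $G\in\mathcal C$ and $\limsup_kP_G^{\rm rec}(\hat s>k)/\Psi(k)\ge1$. For $p\ge2$, the reverse inequality follows from b). ∎

### 5.3 Proofs of Section 3.2: The censored estimator

**Proof of Theorem 3.2 a).** Define $\xi_t^*$ from $\xi_t$ by the same censoring rule, and let $W^*$ be the corresponding walk. By (3), A.1 and Hölder's inequality, $\mathbb E|\xi_t^*-\xi_t|\le CB^{-\upsilon/3}$ in both stationary series. Choose $B_0\ge1$ so that this is at most $\beta/2$ for $B\ge B_0$, and fix such a $B$.

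The stationary means of $\xi_t^*$ are then at least $\beta/2$ and at most $-\beta/2$, respectively. Moreover, $|\xi_t^*|\le\Lambda$ for a constant $\Lambda$ that is uniform over $\mathcal C$.

By Proposition 3.1 and its proof, $(\hat\theta_n,\hat D,\hat\lambda)$ is consistent. The uncensored observations lie in a compact set, so $\sup_t|\hat\xi_t^*-\xi_t^*|\to0$ in probability. Hence
$$\limsup_nP(|m^*-m|>k)\le P\big(W_s^*\ge-\beta|s|/8\text{ for some }|s|>k\big).\tag{10}$$
Lemma 5.1 b) bounds the contribution of $s<-k$ by $Ck^{-c}$. In the independent model it does the same for $s>k$. It remains to treat $s>k$ in the recursive model.

*Good starting values.* Put $\epsilon=\beta/32$ and $\epsilon'=\epsilon/(2\Lambda+2)$. For an integer $J\ge1$ let
$$\Omega_J=\Big\{\max_{0\le j\le J}\,(W_j^*+\beta j/4)>\epsilon J\Big\},\qquad v(y)=P(\Omega_J\mid Y_1=y).$$
The function $v$ is determined by the kernel $P_{g_2}$ and is the same in both models. On $\Omega_J$ there is a $j>\epsilon J/(\Lambda+1)$ with $W_j^*/j>-\beta/4$. Lemma 5.1 b) therefore gives $\int v\,d\pi_2\le CJ^{-c}$.

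Let $Q=[-B,B]^p$. Lemma 5.2, with a fixed large $x$, shows that $\pi_2\ge1/C$ on $Q$ outside a set of Lebesgue measure at most $\epsilon'/2$. By Markov's inequality there is a constant $C_1$ such that
$$Q'=\{y\in Q:\ v(y)\le C_1J^{-c}\}\qquad\text{satisfies}\qquad\operatorname{Leb}(Q\setminus Q')\le\epsilon'.$$

*Before the first good state.* Let $\sigma=\inf\{t\ge1:Y_t\in Q'\}$. Let $\mathcal N$ be the number of $t\in\{1,\dots,J\}$ with $Y_t\in Q\setminus Q'$. The $p$-step density is at most $1$, so
$$P(Y_t\in Q\setminus Q'\mid Y_1,\dots,Y_{t-p})\le\epsilon'\qquad(t>p).$$
Azuma's inequality, applied to each residue class modulo $p$, gives $P(\mathcal N>2\epsilon'J)\le Ce^{-J/C}$.

Whenever $Y_t\notin Q$ we have $\xi_t^*=-1$. If $\mathcal N\le2\epsilon'J$, it follows that
$$W_l^*\le-l+(\Lambda+1)\mathcal N\le-l+\epsilon J\qquad\text{for }0\le l\le\min(\sigma-1,J).$$

*After the first good state.* By the strong Markov property, outside an event of probability at most $C_1J^{-c}$,
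$$W_l^*-W_{\sigma-1}^*\le-\beta(l-\sigma+1)/4+\epsilon J\qquad\text{for }\sigma\le l\le J.$$

Combining the two bounds, with probability at least $1-CJ^{-c}$ we have
$$W_l^*\le-\beta l/4+2\epsilon J<-\beta l/8\qquad\text{for all }J/2<l\le J.$$
Summing over $J=2^ik$, $i\ge1$, bounds the remaining part of (10) by $Ck^{-c}$. ∎

**Proof of Theorem 3.2 b).** We give both regimes the same trap and use a two-point argument. Let $G^0$ be a reference pair with $|g_z^0|\le\bar g$. For large $k$ put
$$L=\log k,\qquad\zeta=-\Phi^{-1}(1/k),\qquad\omega=\frac K{4C_0}\,k^{-c-1},$$
$$T=\{y:\ y_1\in[2,2+\omega]\cup[L-\zeta,\infty)\}.$$
For $z=1,2$, let $g_z=L$ on $T$ and $g_z=g_z^0$ elsewhere.

From any point of $T$, the chain leaves $T$ with a probability in $[1/(2k),1/k]$. From any other point, it enters $T$ with a probability in $[\varphi(\bar g+3)\,\omega,\ \omega]$. The two flows balance in stationarity, so
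$$\tfrac12\varphi(\bar g+3)\,k\omega\le\pi_z(T)\le2k\omega.$$
Lemma 5.3 applies with $F=\mathbb R^p\setminus T$ and $\ell=k$. We have $k^c\pi_z(T)\le K/(2C_0)$ and $\pi_z(T)\,\mathbb E|L+\varepsilon_1|^\upsilon\to0$. By Lemma 5.4 c), $G=(g_1,g_2)\in\mathcal C$ for large $k$.

Let $\Omega$ be the event that the regressors of the observations numbered $m+1,\dots,m+2k+1$ all lie in $T$. The density of the sample is $\pi_1$, evaluated at the first regressor, times a product of normal densities. Since $g_1=g_2$ on $T$, the densities for the change points $m$ and $m+2k+1$ coincide on $\Omega$. Under both,
$$P(\Omega)\ge\pi_1(T)\,(1-1/k)^{2k}\ge k^{-c}/C.$$
No number lies within distance $k$ of both change points. The two error probabilities therefore add up to at least $P(\Omega)$. ∎

## References

Ben Hariz, S., Wylie, J. J., and Zhang, Q. (2007). Optimal rate of convergence for nonparametric change-point estimators for nonstationary sequences. *Ann. Statist.*, 35:1802–1826.

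Bradley, R. C. (2007). *Introduction to Strong Mixing Conditions*, Volume 1. Kendrick Press.

Chong, T. T.-L. (2001). Structural change in AR(1) models. *Econometric Theory*, 17:87–155.

Etemadi, N. (1981). An elementary proof of the strong law of large numbers. *Z. Wahrsch. Verw. Gebiete*, 55:119–122.

Hwang, J. T. G. and Ding, A. A. (1997). Prediction intervals for artificial neural networks. *J. Amer. Statist. Assoc.*, 92:748–757.

Kirch, C. and Reckrühm, K. (2022). Data segmentation for time series based on a general moving sum approach. arXiv:2207.07396.

Kirch, C. and Schwaar, S. (2025). Estimation of change points for non-linear (auto-)regressive processes using neural network functions. arXiv:2504.08956.

Kirch, C. and Tadjuidje Kamgaing, J. (2012). Testing for parameter stability in nonlinear autoregressive models. *J. Time Series Anal.*, 33:365–385.

Ling, S. (2016). Estimation of change-points in linear and nonlinear time series models. *Econometric Theory*, 32:402–430.

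Meyn, S. and Tweedie, R. L. (2009). *Markov Chains and Stochastic Stability*, 2nd edition. Cambridge University Press.

Mohr, M. and Selk, L. (2020). Estimating change points in nonparametric time series regression models. *Statistical Papers*, 61. arXiv:1909.07178.

Mukherjee, D., Banerjee, M., and Ritov, Y. (2021). On robust learning in the canonical change point problem under heavy tailed errors in finite and growing dimensions. arXiv:2105.11591.
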